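# Tight Worst-Case Gaps for Time-dependent TSP Cuts on the Metric Traveling Deliveryman Problem

Claude

*Autonomous unpublished manuscript*

## The Traveling Deliveryman Problem (TDP)

A vehicle leaves depot 0 and visits the customers $N=\{1,\dots,n\}$, minimizing the sum of their arrival times. This is the Time-dependent Traveling Salesman Problem (TDTSP) with costs
$$c(i,j,t)=(n-t)\,d(i,j).$$
Throughout, $d$ is symmetric and satisfies the triangle inequality. Distinct points may be at distance zero. The *gap* of a relaxation is the supremum, over instances with $n$ customers, of the optimum OPT divided by the relaxation's value.

## Motivation I

Abeledo, Pessoa, Uchoa and Fukasawa [1,2] found several families of TDTSP facets. With their cuts, the TDP instances tested in [1], with up to 76 vertices, needed no branching. What do those facets guarantee?

- We prove that the relaxation with all the facets established in [1] has gap $\Theta(\sqrt{n/\log n})$.
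- In the Euclidean plane its gap is $\Theta(n^{1/3})$.

## Motivation II

The same work points to further strengthenings: eliminating longer cycles, more cliques, and larger admissible flow constraints. We determine how far these can go.

- In general metrics, adding **every** valid inequality supported on at most $\sqrt{n/\log n}$ customers and layers, and eliminating all cycles up to that length, does not change the order of the gap.
- For every $m$, the rectangular admissible flow constraints on at most $m$ customers give the same order of gap as all valid inequalities supported on at most $m$ customers and layers. That gap is bounded exactly when $m=\Omega(n)$.

## The Picard–Queyranne relaxation

Positions $0$ and $n+1$ belong to the depot. *Layer* $t$ consists of the arcs from position $t$ to position $t+1$. We keep the depot layers $0$ and $n$, which [1] substitutes out.

- A *walk* is a sequence of $n$ customers in which consecutive entries differ.
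- It is *$m$-cycle-free* if equal entries are more than $m$ positions apart, and a *tour* if all entries differ.
- $P_n$ is the convex hull of the arc vectors of tours. "Valid" means valid for $P_n$.
- The relaxation PQ of Picard and Queyranne [3] consists of the convex combinations of walks that visit each customer once on average.

For $x\in\mathrm{PQ}$ and nonempty $S\subseteq N$, let $p_t(S)$ be the flow through $S$ at position $t$. Let $\mathrm{in}_t(S)$ and $\mathrm{out}_t(S)$ be the flows entering and leaving $S$ in layer $t$.

## Subtour cuts and their liftings

The subtour elimination cut (SEC) and the lifted cut (LSEC) of [1] are, respectively,
$$\sum_{t=0}^{n-1}\mathrm{in}_t(S)\ge1,\qquad \sum_{t=0}^{n-|S|}\mathrm{in}_t(S)\ge1 .$$
Reversing time gives the *backward* LSEC, $\sum_{t=|S|}^{n}\mathrm{out}_t(S)\ge 1$. For $|S|\in\{1,n\}$, all three hold throughout PQ.

## Admissible flow constraints and windows

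An admissible flow constraint (AFC) is given by a set $X$ of customer–position pairs and a set $E$ of arcs entering $X$. It bounds the flow on $E$ by the flow on the arcs through which a tour entering by $E$ can next leave $X$.

Take $X=S\times\{t-|S|,\dots,t\}$, and let $E$ be the arcs into its first position. No tour stays in $S$ for $|S|+1$ positions, so the AFC implies $p_{t-|S|}(S)\le\sum_{\tau=t-|S|}^{t-1}\mathrm{out}_\tau(S)$. By flow conservation this is the *window inequality*
$$p_t(S)\le\sum_{\tau=t-|S|}^{t-1}\mathrm{in}_\tau(S),\qquad |S|<t\le n. \tag{1}$$
For $|S|\le m$, it also holds for all $m$-cycle-free walks.

## Width of an inequality

An inequality has *width at most $m$* if one can choose customers and layers, at most $m$ in total, so that each arc with a nonzero coefficient touches a chosen customer or lies in a chosen layer.

- Two-cycle elimination cuts have width 1.
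- An AFC whose set $X$ involves $m$ customers has width at most $m$. So does (1) when $|S|\le m$.
- Every clique inequality of the arc conflict graph, including every triangle clique, has width at most 5. Indeed, an arc in conflict with $(i,j,t)$ touches $i$ or $j$, or lies in layer $t-1$, $t$ or $t+1$.

## The worst-case gap

Fix $n\ge2$, $1\le m\le n$, and a row of the table below. Define two relaxations.

- $R_{\rm weak}$ is PQ with that row's subtour cuts and the inequalities (1) for $|S|\le m$.
- $R_{\rm strong}$ is PQ restricted to combinations of $m$-cycle-free walks, with that row's subtour cuts and **all** valid inequalities of width at most $m$. In the last row it also has the backward LSECs.

**Theorem.** Every relaxation $R$ with $R_{\rm strong}\subseteq R\subseteq R_{\rm weak}$ has the following gap, up to absolute constant factors.

| Subtour cuts | General metrics | Euclidean plane |
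|---|---|---|
| none | $n/m$ | $\sqrt{n/m}$ |
| all SECs | $\min\{n/m,\ \sqrt n\}$ | $\min\{\sqrt{n/m},\ n^{1/3}\}$ |
| all LSECs | $\min\Big\{\dfrac{n/m}{\log(2n/m)},\ \sqrt{\dfrac{n}{\log n}}\Big\}$ | $\min\{\sqrt{n/m},\ n^{1/3}\}$ |

The claims of Motivation I follow from the last row: use $m=5$ for the lower bound and $m=1$ for the upper bound, since (1) is redundant for singletons. For fixed $m$, lifting the subtour cuts thus gains a factor $\Theta(\sqrt{\log n})$ in general metrics and at most a constant in the plane.

We first construct cheap points of $R_{\rm strong}$, and then round arbitrary points of $R_{\rm weak}$. We write $A\lesssim B$ for $A=O(B)$ with an absolute constant.

## Walks on clusters

Let $n=kM$, where $3\mid k$ and $M>2m$. Divide the customers into $k$ *clusters* of $M$ customers, each cluster located at one point. A walk that circles inside one cluster is cheap. To satisfy the subtour cuts it must sometimes change cluster, and we arrange these changes so that no narrow inequality is violated.

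For $1\le b\le k-1$, *burst* $b$ is the set of $2M$ layers
$$(k-b-1)M+1,\ \dots,\ (k-b+1)M .$$
Bursts are thus numbered from the end of the route. Let $D$ be a union of bursts whose indices are congruent modulo 3. Such bursts are disjoint. Let $\Pi$ be a partition of the clusters into triples. Define a random walk as follows.

1. Label the customers of each cluster bijectively by $\mathbb Z_M$, uniformly and independently.
2. Start in a uniformly random cluster. At position $t$, visit the customer of the current cluster with label $t \bmod M$.
3. In layer $t$, $1\le t<n$, keep the cluster if $t\notin D$. If $t\in D$, *switch* to one of the two other clusters in its triple, uniformly.

Let $x(\Pi,D)$ be the expected arc vector.

**Lemma 1.** The point $x(\Pi,D)$ is in PQ, is a convex combination of $m$-cycle-free walks, and satisfies every valid inequality of width at most $m$.

*Proof.* By convexity we may fix the labels. Call the conditional expectation $x$. Each customer has $k$ possible positions and occupies each with probability $1/k$, so $x\in\mathrm{PQ}$. Repeated visits are at least $M$ positions apart.

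We claim that for each $a\in\mathbb Z_M$ there is $y\in P_n$ that differs from $x$ only on arcs from label $a$ to label $a+1$ in layers $t\equiv a \pmod M$.

Arrange positions $1,\dots,n$ in a circle, reading layer $n$ as joining $n$ to $1$. Cut the circle at the $k$ layers congruent to $a$. This leaves $k$ segments, each with label sequence $a+1,\dots,a+M$.

A burst contains exactly two cut layers. Its other layers lie in three consecutive segments: the one between those cuts and its two neighbors. For each residue other than $a$, the burst has a layer of that residue in exactly two of these segments.

Because $3\mid k$ and the burst indices are congruent modulo 3, we can partition the segments into groups of three so that each burst of $D$ has a group of its own. Match the groups with the triples of $\Pi$.

Fill the three segments of each group in parallel, one label at a time. Begin by giving them the three clusters of their triple. In passing to the next label, either none or exactly two of the three layers crossed are in $D$. In the first case keep the clusters. In the second, exchange the clusters of those two segments.

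Each cluster is used exactly once with each label, so the result is a tour. On uncut layers between customers, it switches within a triple at the layers of $D$ and keeps its cluster elsewhere.

Let $y$ be the average of this tour over all permutations of the clusters that preserve $\Pi$, with labels unchanged. These permutations are transitive on clusters, and on ordered pairs of distinct clusters sharing a triple. Hence $y=x$ on the uncut layers and on the depot layers. On the remaining layers, both points use only arcs from label $a$ to label $a+1$. This proves the claim.

Now take a valid inequality of width at most $m$. Mark the residue of each chosen layer. For each chosen customer, with label $i$, mark $i-1$ and $i$. At most $2m<M$ residues are marked. Apply the claim to an unmarked residue. Then $x$ and $y$ agree on the support of the inequality, so $x$ satisfies it. ∎

## Satisfying the lifted subtour cuts

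Now draw $\Pi$ from a distribution.

- For a set $J$ of clusters, $h(J)$ is the expected number of triples that meet both $J$ and its complement.
- $\lambda$ is the expected length of a switch from a uniformly random cluster.

Call $J$ *proper* if $0<|J|<k$.

**Lemma 2.** Suppose $h(J)\ge1$ for all proper $J$. Let $\varphi\ge0$ be convex and nonincreasing on $\{1,\dots,k-1\}$, with
$$\varphi(1)\le \frac{(k-1)M}{3},\quad \varphi(k-1)\le \frac M3,\quad \varphi(j)+\varphi(k+1-j)\le\varphi(1)\quad(2\le j<k). \tag{2}$$
Then some convex combination $x$ of the points $x(\Pi,D)$ has cost at most
$$n\max_v d(0,v)+\lambda\Big(2M\sum_j\varphi(j)+3\varphi(1)^2\Big) \tag{3}$$
and satisfies:

- all SECs, provided $\varphi(1)\,h(J)\ge k-|J|$ for all proper $J$;
- all forward and backward LSECs, provided $\varphi(|J|)\,h(J)\ge k-|J|$ for all proper $J$.

*Proof.* Put
$$\Phi(j)=\max\{\varphi(j),\ \varphi(1)-(j-1)M/3\}\quad(j<k),\qquad\Phi(k)=0,$$
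and $\theta_b=(\Phi(b)-\Phi(b+1))/M$. On $\{1,\dots,k-1\}$, $\Phi$ is convex and nonincreasing, with $\Phi(1)-\Phi(2)\le M/3$ and $\Phi(k-1)\le M/3$. Therefore $0\le\theta_b\le1/3$.

Independently of $\Pi$, choose a residue modulo 3 uniformly. Put each burst $b$ of that residue into $D$ with probability $3\theta_b$. Overall, burst $b$ is chosen with probability $\theta_b$. Let $x=\mathbb E\,x(\Pi,D)$.

*Cost.* Layer 0 costs at most $n\max_v d(0,v)$. The weights $n-t$ in burst $b$ sum to at most $2bM^2$. So the switches cost at most
$$2\lambda M^2\sum_b b\,\theta_b=2\lambda M\sum_j\Phi(j).$$
Moreover,
$$\sum_j\Phi(j)\le\sum_j\varphi(j)+\sum_{i\ge1}\big(\varphi(1)-iM/3\big)_+\le\sum_j\varphi(j)+\frac{3\varphi(1)^2}{2M}.$$
This gives (3).

The customer at each position is uniform, so $p_t(S)=|S|/n$ for every $S$. Consequently $\mathrm{in}_0(S)=\mathrm{out}_n(S)=|S|/n$, and $\mathrm{in}_t(S)=\mathrm{out}_t(S)$ for $1\le t<n$.

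*Sets that split a cluster.* Suppose $S$ contains $s$ customers of some cluster, where $0<s<M$. A step without a switch enters $S$ with probability at least
$$\frac{s(M-s)}{kM(M-1)}\ge\frac1n .$$

For a switch, let $\sigma_c$ be the fraction of cluster $c$ in $S$. Form a random set $J$ by including each $c$ independently with probability $\sigma_c$. A triple split by $J$ contains exactly two ordered pairs that enter $J$. So a switch enters $S$ with probability
$$\frac1{2k}\,\mathbb E_\Pi\sum_{c\ne c'\text{ in one triple}}(1-\sigma_c)\sigma_{c'}=\frac{\mathbb E\,h(J)}k .$$
Condition on the choices for all clusters except the split one. At least one of its two outcomes makes $J$ proper, and each has probability at least $1/M$. Thus $\mathbb E\,h(J)\ge1/M$.

It follows that $\mathrm{in}_t(S)\ge1/n$ for $1\le t<n$. Both LSECs for $S$ then have left side at least $|S|/n+(n-|S|)/n=1$, and the SEC follows.

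*Unions of clusters.* Let $S$ be the union of a proper set $J$ of $j$ clusters. Each of the three cuts has left side $j/k+q\,h(J)/k$, where $q$ is the expected number of switches in its layers. It suffices to show that $q\ge\varphi(1)$ for the SEC and $q\ge\varphi(j)$ for the LSECs.

Layers $1,\dots,n-jM$ contain at least $M$ layers of every burst $b\ge j$. So $q\ge\Phi(j)\ge\varphi(j)$ for the forward LSEC. The same count with $j=1$ gives $q\ge\varphi(1)$ for the SEC.

Layers $jM,\dots,n-1$ contain at least $M$ layers of every burst $b\le k-j$. So $q\ge\varphi(1)-\Phi(k+1-j)$ for the backward LSEC. For $j=1$ this equals $\varphi(1)$. For $j\ge2$ it equals
$$\min\{\varphi(1)-\varphi(k+1-j),\ (k-j)M/3\}.$$
The first term is at least $\varphi(j)$ by the last condition in (2). The second is at least $\varphi(j)$ by the other two conditions and convexity. ∎

## Lower bounds

In both constructions below, the depot and the clusters are at mutual distance at least 1. The $i$th cluster reached by a tour is reached after distance at least $i$, so
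$$\mathrm{OPT}\ge M(1+\dots+k)\ge nk/2 .$$
By Lemmas 1 and 2, the points constructed lie in $R_{\rm strong}$.

**General metrics.** Make all those distances equal to 1, and choose $\Pi$ uniformly. Then $\lambda=1$. Two clusters share a triple with probability $2/(k-1)$, so $h(J)=j(k-j)/(k-1)\ge1$ for proper $J$ of size $j$. Each of the following choices satisfies (2), since $M\ge3$.

- *No subtour cuts.* Take $\varphi=0$. The cost is at most $n$, so the gap is at least $k/2$.
- *SECs.* Take $\varphi(1)=k-1$ and $\varphi(j)=0$ for $j>1$. The cost is at most $3n+3k^2$, so the gap is $\Omega(k)$ when $k\le\sqrt n$.
- *LSECs.* Take $\varphi(j)=(k-1)/j$. The cost is at most $3n+2n\ln k+3k^2$. If $k=O(\sqrt{n\ln n})$, then $k^2=O(n\ln k)$ and the gap is $\Omega(k/\ln k)$.

**The plane.** Let $k=\ell^2$, where $3\mid\ell$ and $\ell\ge6$. Place the clusters on $\{1,\dots,\ell\}^2$ and the depot at the origin.

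Order the clusters cyclically in two ways: row by row, and column by column. Each order has three partitions into consecutive triples. Choose $\Pi$ uniformly among these six. Each cyclic order has length at most $2k$, so the perimeters of the triples of $\Pi$ sum to at most $4k$. Hence $\lambda\le4$.

For proper $J$ of size $j$, the number $6h(J)$ counts the consecutive triples split by $J$ in the two orders. In each order $J$ separates at least two consecutive pairs, and hence splits at least three consecutive triples. Thus $h(J)\ge1$.

Each consecutive pair lies in two consecutive triples, and each such triple contains two consecutive pairs. So there are at least as many split triples as separated pairs. If $J$ splits $\alpha$ rows and $\beta$ columns, this gives $6h(J)\ge\alpha+\beta$.

If $\alpha,\beta<\ell$, every unsplit row meets every unsplit column, so all unsplit lines lie on the same side of $J$. The other side has at most $\alpha\beta$ points. Otherwise $\alpha+\beta\ge\sqrt k$. In either case,
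$$h(J)\ge\tfrac16\sqrt{\min\{j,k-j\}} .$$

- *No subtour cuts.* Take $\varphi=0$. The cost is at most $n\sqrt{2k}$.
- *SECs or LSECs.* Assume $M\ge19\sqrt k$ and take $\varphi(j)=6k/\sqrt j$. Conditions (2) hold because $k\ge36$, the last one since $2^{-1/2}+18^{-1/2}<1$. Also $\varphi(j)h(J)\ge k\sqrt{(k-j)/k}\ge k-j$. The cost is $O(n\sqrt k+k^2)=O(n\sqrt k)$.

In both cases the gap is $\Omega(\sqrt k)$.

**Arbitrary $n$.** Take the largest $k$ of the required form such that $k\le n/(3m)$ and:

- $k\le\sqrt n$ for SECs in general metrics;
- $k\le\sqrt{n\ln n}$ for LSECs in general metrics;
- $k\le(n/20)^{2/3}$ for either kind of cut in the plane.

If there is no such $k$, the table entry is $O(1)$ and the lower bound is trivial. Otherwise put $M=\lfloor n/k\rfloor$ and build the instance on $kM\ge n/2$ customers. Place the remaining customers at the depot and visit them first, in a fixed order.

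The cost and the lower bound on OPT are unchanged. The proof of Lemma 1 still applies after this prefix is added to its tours. Each subtour cut is either satisfied by the prefix or implied by the cut of the same kind for the clustered customers in $S$. This proves all the lower bounds in the Theorem.

## From flows to trees

Fix $x\in R_{\rm weak}$, of cost $C$. For $0\le r\le n$, define:

- $z^r$, the undirected edge capacities obtained by adding up the flow in layers $0,\dots,n-r-1$;
- $L_r=d(z^r)$, where $d(w)=\sum_e d_ew_e$;
- $f_r(S)=\sum_{t<n-r}\mathrm{in}_t(S)$, which is at most the cut capacity $z^r(\delta(S))$;
- $u_r(S)=\sum_{t>n-r}p_t(S)$, which is additive in $S$ and has $u_r(N)=r$.

The sequence $L_r$ is nonincreasing and sums to $C$, so $L_r\le C/(r+1)$.

Let $\Delta_0\ge\dots\ge\Delta_{n-1}$ be the customers' distances from the depot. No walk reaches $v$ before distance $d(0,v)$, and $v$ is visited once on average. Hence $\sum_\tau\Delta_\tau\le C$.

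We use the cuts only through three consequences:
$$u_r(S)\ge|S|\,(1-f_r(S))\quad\text{if }|S|\le m, \tag{4}$$
$$u_r(S)\ge1-f_r(S)\quad\text{under the SECs}, \tag{5}$$
$$f_r(S)\ge1\quad\text{if }|S|>r,\text{ under the LSECs}. \tag{6}$$
For (4), sum (1) over $t\le n-r$, using $p_t(S)\le\sum_{\tau<t}\mathrm{in}_\tau(S)$ when $t\le|S|$. The left sides total $|S|-u_r(S)$, and each layer occurs at most $|S|$ times on the right. For (5), flow entering $S$ in a layer $t\ge n-r$ is counted in $u_r(S)$. Inequality (6) is immediate.

Let $T(\tau)$ be the least length of a tree containing the depot and all but at most $\tau$ customers. We need two known tools.

**Concatenation** (Blum et al. [4]): $\mathrm{OPT}\le8\sum_{\tau<n}T(\tau)$.

To see this, first serve the customers at distance zero. Then, for increasing integers $i$, go around a tree through the depot that has length at most $2^i$ and as many customers as possible. If $2^{i-1}<T(\tau)\le2^i$, then $n-\tau$ customers are served within distance $2^{i+2}<8T(\tau)$.

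**Steiner rounding** (Goemans and Williamson [5]): if $w\ge0$ gives capacity at least 1 to every cut separating two terminals, then some tree containing the terminals has length at most $2d(w)$.

Put $g(\mu)=\mu$ for general metrics and $g(\mu)=\sqrt\mu$ for the plane.

**Lemma 3.** Given edge capacities $w\ge0$ and customer weights $\pi\ge0$, call a nonempty $S\subseteq N$ *light* if $w(\delta(S))+\pi(S)<1$. Let $B$ be the union of the light sets.

(a) $B$ can be partitioned into light sets.

(b) If $\pi=0$, then $T(|B|)\le2d(w)$.

(c) If $\pi(N)\le\mu$ and $\mu\ge1$, then $T(|B|+\tau)\lesssim d(w)+g(\mu)\Delta_\tau$ for $0\le\tau<n$.

*Proof.* (a) This is the usual uncrossing argument. The function $F(S)=w(\delta(S))+\pi(S)$ satisfies
$$F(S\setminus S')+F(S'\setminus S)\le F(S)+F(S').$$
Cover $B$ by light sets of least total size. If two of them meet, one of their differences is light or empty. Substituting that difference preserves the union and reduces the total size, a contradiction.

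(b) Apply Steiner rounding with terminals $\{0\}\cup(N\setminus B)$.

(c) Write $\Delta=\Delta_\tau$. Take as terminals the depot and the customers outside $B$ within distance $\Delta$ of it. At most $|B|+\tau$ customers are omitted.

In a general metric, replace $d$ by $\min\{d,2\Delta\}$. Add capacity $\pi_v$ to each edge $\{0,v\}$, at total cost at most $2\mu\Delta$.

In the plane, instead project all points onto the square $[-\Delta,\Delta]^2$ centered at the depot. Add a grid in this square with spacing $\Delta/\lceil\sqrt\mu\rceil$, having the depot as a grid point. Give capacity 1 to a spanning tree of the grid, and join each customer $v$ to its nearest grid point with capacity $\pi_v$. The added cost is $O(\sqrt\mu\,\Delta)$.

In both cases no distance increases, and distances between terminals are unchanged. Consider a vertex set that contains a terminal but not the depot. If it contains a grid point, the grid tree crosses its cut. Otherwise it is a set $S\subseteq N$ that is not light, and its cut has capacity $F(S)\ge1$.

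So Steiner rounding applies. Doubling and shortcutting the resulting tree gives a tree on the terminals alone, whose length is the same in the original metric. ∎

## Upper bounds from windows and subtour cuts

**Windows.** For $0\le r<n$, take $w=2z^r$ and $\pi\equiv1/m$. A light set has $|S|<m$ and $f_r(S)<1/2$, so $|S|<2u_r(S)$ by (4). Lemma 3(a) gives $|B|\le2r$. By Lemma 3(c),
$$T(3r)\lesssim L_r+g(n/m)\Delta_r .$$
Since $\sum_\tau T(\tau)\le3\sum_rT(3r)$, we obtain $\mathrm{OPT}\lesssim g(n/m)\,C$. This proves the first row of the table, and the bound holds in every row.

**SECs.** For $1\le\rho\le n$, take $w=z^\rho$ and $\pi=u_\rho$. By (5), no set is light. So $T(\tau)\lesssim L_\rho+g(\rho)\Delta_\tau$, and for every $q\le n$,
$$\sum_{\tau<q}T(\tau)\lesssim\big(q/\rho+g(\rho)\big)\,C. \tag{7}$$
Take $q=n$, with $\rho=\lceil\sqrt n\rceil$ in general metrics and $\rho=\lceil n^{2/3}\rceil$ in the plane. The resulting gap bounds are $O(\sqrt n)$ and $O(n^{1/3})$. This proves the second row. LSECs imply SECs, so it also proves the planar entry of the third.

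## Upper bounds from lifted subtour cuts

Assume the LSECs, and take $\pi=0$ throughout. The logarithmic savings come from two observations.

**(A)** Suppose $w\ge Kz^r$ for a positive integer $K$, and partition $B$ into light sets. Then the $K$ largest parts (all parts, if there are fewer) have total size at most $r$, and every other part has size at most $r/K$.

Indeed, each part has $f_r<1/K$. A union of at most $K$ parts therefore has $f_r<1$, and (6) bounds its size.

**(B)** If $\alpha$ is an integer and $1\le\alpha<\beta\le n$, then some integer $r\in[\alpha,\beta]$ has $rL_r\le C/\ln(\beta/\alpha)$.

This follows from $\sum_r L_r=C$ and $\sum_{\alpha\le r\le\beta}1/r\ge\ln(\beta/\alpha)$.

**The bound in terms of $n/m$.** We may assume $n/m\ge4$, since otherwise the window bound suffices. By (B), choose $r\in[m,\sqrt{nm}]$ with $rL_r\le2C/\ln(n/m)$.

Take $K=\lceil2r/m\rceil$ and $w=Kz^r$. By (A), each part outside the $K$ largest has size at most $m$. It also has $f_r<1/2$. By (4), these parts have total size at most $2r$. Thus $|B|\le3r$, and
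$$T(\tau)\le2KL_r\le\frac{12\,C}{m\ln(n/m)}\qquad(\tau\ge3r).$$

For smaller $\tau$, take $w=z^m+2z^\rho$ with $0\le\rho<r$. Light sets have size at most $m$ by (6), so $|B|\le2\rho$ by (4). Hence $T(3\rho)\le2L_m+4L_\rho$, and
$$\sum_{\tau<3r}T(\tau)\lesssim rL_m+C\lesssim\sqrt{n/m}\;C.$$
Adding the two ranges gives $\mathrm{OPT}\lesssim C\,(n/m)/\ln(n/m)$.

**The bound in terms of $n$.** We may assume $n$ is large. By (B), choose $r\in[\lceil n^{2/3}\rceil,n^{3/4}]$ with $rL_r\lesssim C/\ln n$. For $2r\le\tau<n$, put
$$\rho=\lceil\sqrt{\tau\ln n}\rceil,\qquad K=\lceil4\rho r/\tau\rceil,\qquad w=2z^\rho+Kz^r .$$
By (5), each light set has $u_\rho(S)>1/2$, so a partition of $B$ into light sets has at most $2\rho$ parts. By (A),
$$|B|\le r+2\rho r/K\le\tau .$$
Since $\rho\le r$, we have $L_r\le L_\rho\le C/\rho$. Lemma 3(b) now gives
$$T(\tau)\le4L_\rho+2L_r+\frac{8\rho}{\tau}\,rL_r\lesssim\frac{C}{\sqrt{\tau\ln n}} .$$
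These terms sum to $O(C\sqrt{n/\ln n})$. By (7) with $q=2r$ and $\rho=\lceil\sqrt q\rceil$, the terms with $\tau<2r$ sum to $O(Cn^{3/8})$. Hence $\mathrm{OPT}\lesssim C\sqrt{n/\ln n}$, which completes the proof of the Theorem. ∎

## One round of Chvátal–Gomory cuts

**Corollary.** On the metric TDP, PQ has gap $\Theta(n)$, while its first Chvátal closure has gap $O(1)$.

*Proof.* The first statement is the first row of the table with $m=1$. For the second, let $I$ be the right side of (1). Flow conservation gives $p_t(S)-I\le p_{t'}(S)$ for each of the $|S|+1$ positions $t'\in[t-|S|,t]$. Summing and using the degree constraints gives $p_t(S)-I\le|S|/(|S|+1)$. Rounding down yields (1). Now apply the first row with $m=n$. ∎

## Earlier work and scope

We know of no earlier worst-case analysis of the cuts of [1,2]. The closest work is the following.

- Goemans (95) [6] compares classes of TSP inequalities by their worst-case effect on the subtour bound.
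- Chakrabarty and Swamy (10) [7] and Post and Swamy (14) [8] prove constant gaps for latency relaxations indexed by elapsed travel time. Those relaxations are different from PQ, which is indexed by position. Our rounding follows the same general scheme of building partial trees or tours and concatenating them.
- You (26) [9] analyzes how cycling inside remote clusters weakens ng-route bounds in vehicle routing. That familiar mechanism is our case $\varphi=0$. The switching construction makes it survive the lifted subtour cuts and all narrow inequalities together.
- Soulignac (26) [10] extends the LSECs to general intervals of positions and uses them in an exact algorithm. Inequality (1) is in the same spirit and follows from the AFCs of [1]. We claim no novelty for the inequality itself.

The Theorem concerns orders of growth, and its constants are not optimized. It does not predict the gap on the benchmark instances of [1], where general AFCs were also separated heuristically. The upper bounds use the symmetry of $d$. The lower bounds do not cover ng-memories that are enlarged without restriction.
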